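# Additive Preferences in Temporal Problems with Uncertainty: Approximate Dynamic Control for Activities that Run in Waves

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent executing a temporal plan often cares about the sum of its penalties, and not only about the largest one. We study how to minimize the worst-case sum in simple temporal problems with uncertainty, where time is real-valued and each constraint has a nonnegative, convex, piecewise-linear cost. We assume that the contingent activities run in $d$ *waves*: all activities of a wave start before any of them ends, and the waves end in order. Other time-points are unrestricted. We give a polynomial-time algorithm that returns a dynamic strategy satisfying all hard constraints, with worst-case cost at most $4^d$ times the optimum. When all uncertain events have time windows fixed in advance, the factor is 4. The algorithm cuts each constraint at its own cost level, and we show that $4^d$ is the exact worst-case gap for such cuts. We also prove that there is a constant $c>1$ such that, for each fixed $d$, approximating the optimal cost within $c^d$ is PSPACE-hard, even for linear costs. Unless P = PSPACE, the best polynomial-time ratio is therefore $2^{\Theta(d)}$.

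## 1. Introduction

A temporal plan has to survive events that the agent does not control, and some ways of surviving them are better than others. In many applications the quality of an execution is a total, such as energy spent, data lost or lateness accumulated.

Earth observation is an example. Several targets are under clouds, each of which will clear at an unknown time within a known window. Aiming an instrument early wastes energy, and aiming it late wastes observation time. The controller may revise its schedule whenever a cloud clears. It must meet every hard constraint while keeping the total waste small.

The two halves of this problem are well understood separately. Without preferences, dynamic controllability can be decided in polynomial time (Morris, Muscettola, & Vidal, 2001; Morris & Muscettola, 2005). Without uncertainty, a sum of convex piecewise-linear costs can be minimized by linear programming (Morris, Morris, Khatib, Ramakrishnan, & Bachmann, 2004).

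Rossi, Venable, and Yorke-Smith (2006) combined the two in *Simple Temporal Problems with Preferences and Uncertainty* (STPPUs). Their definitions cover any semiring of preferences, but their algorithms are for fuzzy preferences, where a schedule is judged by its worst constraint. The first problem they leave open is to find algorithms, and to determine the complexity, for weighted, probabilistic and utilitarian preferences.

In this paper we address that problem for the total cost that a dynamic strategy can guarantee. Time is real-valued, and costs are nonnegative, convex and piecewise linear. We consider networks whose contingent activities run in $d$ waves (Definition 3), and prove three results.

1. A polynomial-time algorithm finds a dynamic strategy whose worst-case cost is within a factor $4^d$ of the best possible (Theorem 4). The degree of the polynomial does not depend on $d$.
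2. The algorithm assigns a fixed cost level to each constraint. For bounds of this form, the factor $4^d$ cannot be improved (Theorem 6).
3. For an absolute constant $c>1$ and every fixed $d$, approximating the optimal cost within $c^d$ is PSPACE-hard, even with linear costs (Theorem 7).

The clouds in the example form a single wave, however many there are and however often the controller reacts to them. So the problem is PSPACE-hard already in that setting, and yet it has a 4-approximation. The only earlier guarantee we know of comes from minimizing the largest single cost, which loses a factor equal to the number of constraints.

The algorithm rests on a comparison between average and worst case. Run any dynamic strategy against durations set to their extremes by fair coins. We show that another strategy pays, on *every* constraint and in *every* situation, at most $4^d$ times what the first pays on that constraint on average.

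Section 2 gives the background. Sections 3 and 4 define the model and the objective. Section 5 presents the algorithm, Section 6 the lower bounds, and Section 7 some ways of using the algorithm. Section 8 discusses related work and Section 9 concludes. All proofs are in Appendix A.

## 2. Background

### 2.1 Simple Temporal Problems

A *schedule* for a finite set $X$ of time-points is a map $T:X\to\mathbb R$. A Simple Temporal Problem is described by its *distance graph*, in which an edge $v\to w$ of weight $a$ requires $T(w)-T(v)\le a$.

We use the following facts (Dechter, Meiri, & Pearl, 1991). The graph is satisfiable iff it has no negative cycle, and a satisfying schedule can then be found in polynomial time. In that case the shortest-path distance $D(v,w)$ is the supremum of $T(w)-T(v)$ over satisfying schedules, and it is attained when finite.

### 2.2 Uncertainty and Dynamic Controllability

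A Simple Temporal Problem with Uncertainty (STPU; Vidal & Fargier, 1999) also has a set $L$ of *contingent links*. Link $i$ starts at $A_i$, ends at $C_i$, and has a duration $\omega_i\in[l_i,u_i]$ chosen by Nature, where $l_i>0$. The points $C_i$ are distinct and are called *contingent*. All other points, including the $A_i$, are *executable*. Several links may start at the same point.

A *solution* is a schedule that meets all constraints and all duration bounds. A *situation* is a vector $\omega$ of durations. A *strategy* $S$ maps each situation to a schedule $S^\omega$ with those durations, and it is *viable* if every $S^\omega$ is a solution. The *history* of $S^\omega$ at time $\tau$ is $\{(i,\omega_i):S^\omega(C_i)\le\tau\}$.

**Definition 1 (dynamic strategy).** A strategy $S$ is *dynamic* if, for all $\omega,\omega'$ and every executable $x$, whenever $S^\omega$ and $S^{\omega'}$ have the same history at time $S^\omega(x)$, we have $S^{\omega'}(x)=S^\omega(x)$. An STPU is *dynamically controllable* (DC) if it has a viable dynamic strategy. □

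This is the definition of Hunsberger (2009), with instantaneous reaction allowed as in Morris (2006). Rossi et al. use integer time and let the agent react only to strictly earlier events. We do not rely on their algorithms.

## 3. STPPUs with Additive Costs

**Definition 2 (additive STPPU).** An *additive STPPU* is an STPU whose requirement constraints are soft. A soft constraint $e$ consists of two time-points $a_e,b_e$, a closed bounded interval $I_e$, and a convex piecewise-linear function $f_e:I_e\to\mathbb R_{\ge0}$. A solution $T$ must have $T(b_e)-T(a_e)\in I_e$. We abbreviate $f_e(T(b_e)-T(a_e))$ to $f_e(T)$, and set
$$\mathrm{cost}(T)=\sum_e f_e(T).$$
All data are rational, and the pieces of each $f_e$ are listed explicitly. □

This is an STPPU over the weighted semiring. A hard constraint has $f_e=0$. A preference on a contingent duration is a soft constraint on $(A_i,C_i)$. A concave utility $g_e$ is represented by its loss $f_e=\max g_e-g_e$, and our ratios then refer to the total loss.

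**Example 1.** A cloud clears at time $C$, between 2 and 6 units after the origin. Aiming starts at an executable point $x$, at cost $|C-x-1|$. In hindsight, cost 0 is always possible. Now consider a dynamic strategy in the situation $C=2$. If it has $x\ge2$, it pays at least 1. If it has $x<2$, it makes the same choice when $C=6$ and pays more than 3 there. Waiting for the cloud costs 1 in every situation, so it is optimal in the worst case. □

**Definition 3 (waves).** An additive STPPU *runs in $d$ waves* if $L$ is partitioned into $L_1,\dots,L_d$ so that every solution $T$ satisfies:

- **(W1)** $T(A_i)<T(C_j)$ whenever $i$ and $j$ are in the same wave;
- **(W2)** $T(C_i)<T(C_j)$ whenever $i$ is in an earlier wave than $j$. □

The partition is part of the input, and the two conditions can be checked by shortest paths. The links of a wave may end in any order. An executable that starts no link may fall anywhere, and constraints may join any two points.

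For $0\le t<d$, let $K_t$ consist of the start points of waves $1,\dots,t+1$ and the end points of waves $1,\dots,t$. Let $K_d=X$. These sets increase with $t$. In every solution, each point of $K_t$ strictly precedes the end of every link in a wave later than $t$.

## 4. Controllability with Additive Costs

Let $\mathrm{opt}(\omega)$ be the least cost of a solution with durations $\omega$. In terms of costs, Rossi et al. call a problem *optimally* DC if some viable dynamic strategy always pays $\mathrm{opt}(\omega)$. They call it *$\alpha$-DC* if some such strategy always pays at most $\max\{\alpha,\mathrm{opt}(\omega)\}$. Example 1 shows how easily the first property fails. We study the level that can be guaranteed outright.

**Definition 4 (guaranteed cost).** The *guaranteed cost* of $P$ is
$$\mathrm{val}(P)=\inf_S\ \sup_\omega\ \mathrm{cost}(S^\omega),$$
where $S$ ranges over viable dynamic strategies. □

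With fuzzy preferences, a level is guaranteed by cutting all constraints at that level. With additive costs, each constraint needs a level of its own.

**Definition 5 (cut).** For a vector $y=(y_e)$, the *$y$-cut* of $P$ is the STPU in which $I_e$ is replaced by the interval $I_e(y)=\{z\in I_e:f_e(z)\le y_e\}$. We write $\mathrm{cut}(P)$ for the infimum of $\sum_e y_e$ over the vectors $y$ whose cut is DC. □

Clearly $\mathrm{val}(P)\le\mathrm{cut}(P)$. There are two obstacles to using this bound. First, a good strategy may pay on different constraints in different situations, while a cut is charged for all of them. Second, dynamic controllability is not a convex property of the intervals. In Example 1 the agent can ensure $C-x\in[0,0]$ by waiting, and $C-x\in[1,5]$ by fixing $x=1$. It cannot ensure their average, $C-x\in[1/2,5/2]$.

## 5. Approximating the Guaranteed Cost

Throughout this section, $P$ is an additive STPPU that runs in $d\ge1$ waves.

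### 5.1 A Sufficient Condition for Controlling a Cut

We eliminate the waves from last to first. The matrix $M_r$ below gives lower bounds on the distances that remain after waves $r+1,\dots,d$ have been eliminated.

**Definition 6 (certificate).** For $0\le t\le d$, a *$t$-certificate* for $y$ is a sequence of real matrices $M_t,\dots,M_d$, indexed by $X\times X$, with the following properties.

**(C1)** For every $e$, both $M_d(a_e,b_e)$ and $-M_d(b_e,a_e)$ lie in $I_e(y)$. For every link $i$, $M_d(A_i,C_i)\le u_i$ and $M_d(C_i,A_i)\le -l_i$.

**(C2)** For $t\le r\le d$, $k\in K_r$ and $v,w\in X$,
$$M_r(k,k)=0,\qquad M_r(v,w)\le M_r(v,k)+M_r(k,w).$$

**(C3)** For $t<r\le d$, $i,j\in L_r$ and $v,w\in X$,
$$\begin{aligned}
M_{r-1}(v,w)&\le M_r(v,w),\\
M_{r-1}(A_i,w)&\le l_i+M_r(C_i,w),\\
M_{r-1}(v,A_j)&\le M_r(v,C_j)-u_j,\\
M_{r-1}(A_i,A_j)&\le l_i+M_r(C_i,C_j)-u_j\qquad\text{if } i\ne j.\qquad\square
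\end{aligned}$$

Each $f_e$ is a maximum of affine functions, so these conditions are linear in $y$ and the matrices. A certificate for $y$ is also one for every larger vector. The nonconvex part of the problem is confined to the next definition.

**Definition 7 (complete certificate).** Let $i\in L_t$ and $x\in X$. A certificate containing $M_t$ is

- *late* for $(i,x)$ if $M_t(C_i,x)\ge0$;
- *early* for $(i,x)$ if $M_t(C_i,x)+M_t(x,C_i)\ge u_i-l_i$.

A 0-certificate is *complete* if it is late or early for every pair $(i,x)$. □

Intuitively, either $x$ can wait for $C_i$, or there is enough slack for $x$ to ignore $C_i$.

**Theorem 1.** *If $y$ has a complete certificate, then the $y$-cut is DC, and the rule of Section 5.4 is a viable dynamic strategy for it.*

### 5.2 Algorithm Sum-DC

We relax each choice between early and late by the disjunctive construction of Balas (1998). A certificate *of weight $\pi$* is a solution of the same linear system, including its early or late inequality, with every constant term multiplied by $\pi$. For $\pi>0$, a vector $y$ has such a certificate iff $y/\pi$ has an ordinary one. For $\pi=0$, the zero vector with zero matrices qualifies.

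The linear program $\mathrm{LP}(P)$ minimizes $\sum_e y_e$ subject to the following.

- **(L1)** The vector $y$ has a 0-certificate.
- **(L2)** For every $t$, $i\in L_t$ and $x\in X$, there are $\pi\in[0,1]$ and $y',y''\ge0$ such that:
  - $y\ge2(y'+y'')$;
  - $y'$ has a $t$-certificate of weight $\pi$ that is early for $(i,x)$;
  - $y''$ has a $t$-certificate of weight $1-\pi$ that is late for $(i,x)$.

Each pair $(i,x)$ has its own $\pi$, $y'$, $y''$ and matrices. Only $y$ is shared, and the program has polynomial size.

> **Pseudocode for Sum-DC**
> 1. **input** an additive STPPU $P$ with waves $L_1,\dots,L_d$;
> 2. **if** $\mathrm{LP}(P)$ is infeasible, **write** "not DC" and **stop**;
> 3. $y\leftarrow$ an optimal solution of $\mathrm{LP}(P)$;
> 4. compute the execution rule of Section 5.4 for the $y$-cut;
> 5. **return** $y$ and the rule.

### 5.3 Properties of Sum-DC

**Theorem 2.** *Every vector $y$ that is feasible for $\mathrm{LP}(P)$ has a complete certificate.*

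For each pair we keep the alternative of larger weight. These choices cannot conflict, because certificates are closed under entrywise maximum.

For a viable dynamic strategy $S$, let $\mathrm{avg}_e(S)$ be the expectation of $f_e(S^\omega)$ when each $\omega_i$ is $l_i$ or $u_i$, independently and with equal probability. Let $\mathrm{worst}_e(S)=\sup_\omega f_e(S^\omega)$.

**Theorem 3.** *For every viable dynamic strategy $S$, the vectors $4^d\,\mathrm{avg}(S)$ and $2\,\mathrm{worst}(S)$ are feasible for $\mathrm{LP}(P)$.*

The reason for the factor $4^d$ is that each inequality of (C3) mentions at most two links of a wave. Prescribing their durations is an event of probability at least $1/4$. Conditioning on it multiplies the expectation of a nonnegative cost by at most 4, however large the wave is.

**Theorem 4.** *Let $P$ be an additive STPPU that runs in $d$ waves. Sum-DC takes time polynomial in the size of $P$. It reports "not DC" iff $P$ has no viable dynamic strategy. Otherwise it returns $y$ and a viable dynamic strategy that pays at most $y_e$ on each constraint $e$ in every situation, and*
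$$\mathrm{val}(P)\ \le\ \sum_e y_e\ \le\ \min\{\,4^d\,\mathrm{val}(P),\ 2\,\mathrm{cut}(P)\,\}.$$
*In particular, $\mathrm{cut}(P)\le4^d\,\mathrm{val}(P)$.*

### 5.4 The Execution Algorithm

Let $G_d$ be the distance graph of the $y$-cut, with the duration bounds treated as ordinary constraints. For $t=d,\dots,1$, let $D_t$ be the shortest-path distance in $G_t$. Form $G_{t-1}$ by adding to $G_t$, for each $i\in L_t$:

- an *upper edge* $C_i\to A_i$ of weight $-u_i$;
- a *lower edge* $A_i\to x$ of weight $l_i+D_t(C_i,x)$, for each $x$ with $D_t(C_i,x)<0$ and for each $x=C_j$ with $j\in L_t\setminus\{i\}$.

Edges of infinite weight are omitted. Let $U_0$ be a schedule satisfying $G_0$, and put $\delta_{ix}=D_t(C_i,x)$ for $i\in L_t$. All of this is computed before execution. The rule for an executable $x$ is
$$S^\omega(x)=\min\Big\{U_0(x),\ \min_{i:\ \delta_{ix}\ge0}\big(S^\omega(C_i)+\delta_{ix}\big)\Big\}.\tag{1}$$
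In words, each executable has a timer, initially set as if every activity took its longest duration. Each observed completion may bring some timers forward.

## 6. Limits of Approximation

Both of our lower bounds come from substituting a small game into itself.

### 6.1 Templates and Their Powers

**Definition 8 (template).** A *template* $\Gamma$ has three kinds of nodes:

- *posts* $p_0,\dots,p_h$, of which $p_0$ and $p_h$ are *terminals* and the others are *inner*;
- *switches*, each attached to an inner post;
- *bets*.

The switches and bets are given in one linear order. There are positively weighted arcs between distinct nodes. No arc leaves $p_0$, enters $p_h$, or joins the two terminals. □

A template defines a game. The terminals have given real positions, and their *gap* is $g=p_h-p_0$. The agent first chooses positions for the inner posts. Then, in the given order, the agent chooses a position for each bet and Nature chooses a sign for each switch. A switch has the position of its post.

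An arc $v\to w$ is *closed* if $v$ is a switch with sign $-$ or $w$ is a switch with sign $+$. Otherwise it is *open*. An open arc of weight $a$ costs $a\,(\mathrm{pos}(v)-\mathrm{pos}(w))^+$, where $z^+=\max\{z,0\}$. Closed arcs cost nothing.

Let $\mathrm{val}(\Gamma)$ be the least total cost the agent can guarantee when $g=1$. For $g>0$ the value is $g\,\mathrm{val}(\Gamma)$, by scaling. Clamping positions to $[p_0,p_h]$ increases no cost, so by compactness an optimal strategy exists within that interval. For $g\le0$ the agent pays nothing by placing everything at $p_0$.

The network $P(\Gamma,d)$ is a tree of copies of $\Gamma$, at depths $1,\dots,d$.

**Time-points.** There is an origin $Z$. Each inner post and each bet of each copy is an executable. Each switch is a contingent link starting at its post. List the time-points with $Z$ first, as number 0, and the rest by depth. Within a depth, list all inner posts first. Then list the switch ends and bets, copy by copy, in the order of the template.

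**Positions.** Put $N=3d+3$. The *position* of point number $j$ is its time minus $(T(Z)+jN)$. Hard constraints keep the positions of executables in $[0,3d]$. The duration bounds of a switch are chosen so that its end has the position of its post plus some $\eta\in[-1,1]$. The values $\eta=\pm1$ represent the two signs. Every solution then follows the list in strict order, so the depths form $d$ waves.

**Readings.** As the tail of an arc, a switch *reads* as the position of its end minus 1. As the head, it reads as that position plus 1. Any other node reads as its position. The *gap* of an arc is its tail reading minus its head reading. When all $\eta$ are $\pm1$, the gap is $\mathrm{pos}(v)-\mathrm{pos}(w)$ for an open arc $v\to w$, and is smaller by at least 2 for a closed one.

**Substitution.** The root copy has weight 1, and its terminals have positions 0 and 1, measured from $Z$. Each arc of a copy at depth $r<d$ has a child copy at depth $r+1$. The child's terminals $p_h$ and $p_0$ are the tail and head readings of the arc. Its weight is the parent's weight times the weight of the arc.

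**Costs.** Each arc at depth $d$ becomes a soft constraint with cost $a\cdot(\text{gap})^+$, where $a$ is the copy's weight times the arc's weight. Every gap is a difference of two time-points plus a constant, so this fits Definition 2. The interval of the constraint is taken wide enough to impose no restriction.

**Theorem 5.** *For every template $\Gamma$ and every $d\ge1$, $\ \mathrm{val}(P(\Gamma,d))=\mathrm{val}(\Gamma)^d$.*

### 6.2 The Gap between Cuts and Strategies

**Theorem 6.** *For every $d\ge1$ and $\varepsilon>0$ there is an additive STPPU $P$ running in $d$ waves with $0<\mathrm{val}(P)<\infty$ and $\mathrm{cut}(P)\ge(4^d-\varepsilon)\,\mathrm{val}(P)$.*

Together with Theorem 4, this shows that the supremum of $\mathrm{cut}(P)/\mathrm{val}(P)$ over $d$-wave problems is exactly $4^d$.

### 6.3 Hardness of Approximation

Other methods might improve the base 4, but unless P = PSPACE they cannot remove the exponential dependence on $d$. Hardness below is under polynomial-time Turing reductions.

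**Theorem 7.** *There is a constant $c>1$ such that, for every fixed $d\ge1$, it is PSPACE-hard to approximate $\mathrm{val}(P)$ within a factor $c^d$ on additive STPPUs that run in $d$ waves. This holds even if every $f_e$ is linear on its interval. For $d=1$ it holds even if all links start at fixed times.*

The main difficulty is that the agent in these networks faces a convex problem, so its moves cannot directly encode Boolean choices. We let Nature make all the Boolean choices and let the agent bet on some of them. A bet replaces Nature's maximum over two outcomes by their average. This produces the alternation of maxima and averages found in stochastic satisfiability.

**Corollary 1.** *Unless P = PSPACE, no polynomial-time algorithm approximates $\mathrm{val}(P)$ within a constant factor on all additive STPPUs. Moreover, deciding whether an additive STPPU is $\alpha$-DC is PSPACE-hard, even with linear costs.*

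## 7. Using the Algorithm

Events whose windows are fixed in advance, such as weather changes or external arrivals, can be modelled by links from a common origin. They form one wave, so Sum-DC is a 4-approximation for them. A plan with $d$ successive stages, each launching a group of uncertain activities together, runs in $d$ waves.

For other plans one can choose a partition and add hard constraints that enforce (W1) and (W2). The guarantee is then relative to the strategies that respect the added constraints. Whatever the value of $d$, the sum of the levels returned is within a factor 2 of the best possible for a cut.

Theorem 3 bounds each constraint separately, so the sum can be replaced by other objectives. Let $\Phi$ be a monotone norm with a polynomial-size linear description, such as the sum of the $k$ largest costs. By Jensen's inequality, $\Phi(\mathrm{avg}(S))$ is at most the worst-case $\Phi$-cost of $S$. Minimizing $\Phi(y)$ in $\mathrm{LP}(P)$ therefore gives the same factor $4^d$.

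For the probabilistic semiring with preferences $\exp(-f_e)$, the strategy guarantees a product of at least $p^{4^d}$, where $p$ is the best product that can be guaranteed.

## 8. Related Work

Soft temporal constraints were introduced by Khatib, Morris, Morris, and Rossi (2001). The STPPU model, the use of cuts in it, and the question studied here come from Rossi et al. (2006). Their cuts use one level for all constraints, which suits fuzzy preferences. Ours use a separate level for each.

The closest algorithmic work optimizes the bounds of an STPU subject to dynamic controllability. Wah and Xin (2004) report that their version is NP-hard for a linear cost, and formulate it as a nonlinear program. Cui, Yu, Fang, Haslum, and Williams (2015) give a disjunctive linear model and compare solvers for it. Computing $\mathrm{cut}(P)$ is a problem of this kind. For networks with waves, Theorem 4 adds a polynomial-time guarantee, and it compares fixed bounds with arbitrary dynamic strategies.

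The inequalities (C3) and the graphs $G_t$ adapt the reduction rules and the AllMax projection of Morris and Muscettola (2005) and Morris (2006). What we add is a way of satisfying such inequalities with conditional expectations of an unknown strategy, together with the rounding of the early and late alternatives.

Dynamic controllability is PSPACE-complete when networks have conditions (Cairo & Rizzi, 2016) or disjunctions (Bhargava & Williams, 2019). Our instances have neither.

With a fixed order of events, our problem is a case of adjustable robust optimization (Ben-Tal, Goryashko, Guslitzer, & Nemirovski, 2004). In that area, Bertsimas, Iancu, and Parrilo (2010) prove affine policies optimal for one-dimensional systems. Bertsimas and Goyal (2010) compare static robust solutions with two-stage stochastic ones under symmetry, which is similar in spirit to Theorem 3. Grüne, Johannes, Orlin, and Wulf (2026) prove PSPACE-completeness for multistage problems with discrete decisions.

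Our lower bounds use several known ideas. The source problem is due to Papadimitriou (1985), and its inapproximability to Condon, Feigenbaum, Lund, and Shor (1997). Papadimitriou, Pollner, Saberi, and Wajc (2021) used it for online matching. Turning an adversary into a fair coin by betting goes back to Cover (1965). Amplifying a gap by substitution is a standard method, used for longest paths by Karger, Motwani, and Ramkumar (1997). The reduction of clauses to quadratic terms is standard pseudo-Boolean optimization (Boros & Hammer, 2002). The constant 4 is that of a random directed cut, and acyclic digraphs with small directed cuts were studied by Alon, Bollobás, Gyárfás, Lehel, and Scott (2007).

## 9. Summary and Future Work

For convex piecewise-linear additive costs, real-valued time and $d$ waves of contingent activities, one linear program yields a dynamic strategy within a factor $4^d$ of optimal. This factor is exact for cuts, and a factor exponential in $d$ is unavoidable unless P = PSPACE.

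Three questions remain open. The first is the best base between $c$ and 4. The second is what can be guaranteed when the contingent activities have no wave structure, so that the agent also chooses their order. The third is the case of integer time, since our cuts may have fractional endpoints.

## Appendix A

**Lemma 1.** *Let $S$ be a dynamic strategy and $J$ a nonempty set of links. Let $\omega$ have $\omega_j=l_j$ for all $j\in J$, and put $\theta=\min_{j\in J}S^\omega(C_j)$. If $\omega'$ agrees with $\omega$ outside $J$, then $S^\omega$ and $S^{\omega'}$ agree on every time-point that either of them places strictly before $\theta$.*

**Proof.** Suppose not. Let $\tau<\theta$ be the earliest time at which either schedule places a point on which the two differ.

Suppose one of them places $C_i$ at or before $\tau$. It places $A_i$ strictly before $\tau$, so the two agree on $A_i$. If $i\in J$, both would place $C_i$ at or after $S^\omega(A_i)+l_i\ge\theta$. Hence $i\notin J$, and they agree on $C_i$.

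The histories at $\tau$ are therefore equal. By Definition 1, the schedules also agree on every executable that either places at $\tau$. This contradicts the choice of $\tau$. □

### Proof of Theorem 1

Let $M_0,\dots,M_d$ be a complete certificate for $y$.

*Step 1: every walk from $v$ to $w$ in $G_t$ has weight at least $M_t(v,w)$, and $G_t$ has no negative cycle.*

For $t=d$, the bound holds for single edges by (C1). It extends to all walks, including empty and closed ones, by (C2), since $K_d=X$.

Assume the claim for $t$, so that $D_t\ge M_t$. Take a walk in $G_{t-1}$ and split it at every visit to a start point of wave $t$. Each piece consists of an optional new lower edge, a walk in $G_t$, and an optional new upper edge. A lower edge of link $i$ followed by a walk in $G_t$ to a point $w$ has weight at least $l_i+D_t(C_i,w)\ge l_i+M_t(C_i,w)$.

By (C3), each piece therefore weighs at least the $M_{t-1}$ entry of its endpoints, with one possible exception. The exception is a piece that begins with a lower edge $A_i\to x$ and ends with the upper edge of the same link $i$. Its weight is at least
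$$W=l_i+M_t(C_i,x)+M_t(x,C_i)-u_i .$$
There are two cases.

- If $D_t(C_i,x)<0$, then $M_t(C_i,x)<0$. The certificate is then early for $(i,x)$, so $W\ge0$.
- Otherwise $x=C_j$ for some $j\in L_t\setminus\{i\}$. Two uses of the last inequality of (C3), followed by (C2), give
$$W\ge M_{t-1}(A_i,A_j)+M_{t-1}(A_j,A_i)+u_j-l_j\ge0 .$$

In both cases $W\ge0=M_{t-1}(A_i,A_i)$, so the bound holds for every piece. The splitting points lie in $K_{t-1}$, so (C2) gives the bound for the whole walk.

A cycle that uses a new edge passes through some $A_i\in K_{t-1}$, and so has weight at least $M_{t-1}(A_i,A_i)=0$. Every other cycle lies in $G_t$. This proves the claim. In particular, $U_0$ exists.

*Step 2: constructing the schedule.* Fix $\omega$. For $t=1,\dots,d$, put $c_i=U_{t-1}(A_i)+\omega_i$ for $i\in L_t$, and define
$$U_t(x)=\min\Big\{U_{t-1}(x),\ \min_{i\in L_t}\big(c_i+D_t(C_i,x)\big)\Big\}.\tag{2}$$
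By induction, $U_{t-1}$ satisfies $G_{t-1}$ and hence $G_t$. Each map $x\mapsto c_i+D_t(C_i,x)$ also satisfies the edge inequalities of $G_t$, with the value $+\infty$ allowed. These inequalities are preserved by pointwise minima, so $U_t$ satisfies $G_t$.

If $A_i\to x$ is a lower edge of link $i\in L_t$, then
$$U_{t-1}(x)\le U_{t-1}(A_i)+l_i+D_t(C_i,x)\le c_i+D_t(C_i,x),$$
so term $i$ in (2) is redundant for $x$. This has three consequences.

(a) Every term with $D_t(C_i,x)<0$ can be dropped.

(b) $U_t=U_{t-1}$ on $K_{t-1}$. Indeed, schedules satisfying $G_t$ are solutions of $P$. They place each $x\in K_{t-1}$ strictly before $C_i$, so $D_t(C_i,x)<0$ for all $i\in L_t$.

(c) For $j\in L_t$, we have $U_t(C_j)=\min\{U_{t-1}(C_j),c_j\}=c_j$. The second equality holds because the upper edge gives $U_{t-1}(C_j)\ge U_{t-1}(A_j)+u_j$.

Set $S^\omega=U_d$. By (b) and (c), it has $S^\omega(C_i)=c_i$ and durations $\omega$. It satisfies $G_d$, so $S$ is viable for the cut. By (a), it obeys (1).

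*Step 3: $S$ is dynamic.* Let $S^\omega$ and $S^{\omega'}$ have the same history at $\tau$. We show that they agree on every point that either places at or before $\tau$. Otherwise, let $\tau'\le\tau$ be the earliest time at which either places a point on which they differ.

A contingent point placed at or before $\tau'$ has the same start and the same duration in both schedules, so they agree on it. Suppose one schedule places an executable $x$ at $\tau'$. The minimum in (1) is attained by $U_0(x)$ or by a link that has ended by $\tau'$. That term has the same value in the other schedule, which therefore places $x$ at or before $\tau'$. By the choice of $\tau'$, it places $x$ exactly at $\tau'$. So the schedules differ on no point placed at $\tau'$, a contradiction. □

### Proof of Theorem 2

Fix $i\in L_t$ and $x\in X$. If $\pi\ge1/2$, then $y'/\pi\le2y'\le y$, so $y$ has a $t$-certificate that is early for $(i,x)$. Otherwise the same argument with $y''$ gives a late one. Take one such certificate for each pair, together with the 0-certificate from (L1). Let $M_r$ be the entrywise maximum of their matrices of index $r$, over those certificates that have one.

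Condition (C1) and the equations in (C2) restrict single entries to intervals, so they survive. Every other inequality in (C2) and (C3) bounds one entry by a nondecreasing function of entries of the same or the next index. The certificate that attains the maximum on the left contains all these entries, and the right side can only have increased. The early and late inequalities also survive increases of entries. Hence $M_0,\dots,M_d$ is a complete certificate. □

### Proof of Theorem 3

Give each link an independent fair sign $s_i$, where $-$ means duration $l_i$ and $+$ means duration $u_i$. Let $T_v$ be the random time that $S$ assigns to $v$, and let $F_e$ be the random cost paid on $e$.

A *$t$-event* is a nonempty event determined by the signs of waves $1,\dots,t$. Let $\underline T^t_v$ and $\overline T^t_v$ be the minimum and maximum of $T_v$ over the signs of the waves after $t$. For $v\in K_t$, both equal $T_v$. This is trivial for $t=d$, and otherwise follows from Lemma 1 with $J=L_{t+1}\cup\dots\cup L_d$.

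**Lemma 2.** *Let $\mathcal B_t$ be a nonempty family of $t$-events. The vector*
$$\hat y_e=\min\Big\{\mathrm{worst}_e(S),\ 4^{d-t}\max_{B\in\mathcal B_t}\mathbb E[F_e\mid B]\Big\}$$
*has a $t$-certificate in which $M_t(v,w)=\max_{B\in\mathcal B_t}\mathbb E[\underline T^t_w-\overline T^t_v\mid B]$.*

**Proof.** For $r>t$, let $\mathcal B_r$ consist of all events obtained from a member of $\mathcal B_{r-1}$ by prescribing the signs of zero, one or two links of $L_r$. Define
$$M_r(v,w)=\max_{B\in\mathcal B_r}\mathbb E\big[\underline T^r_w-\overline T^r_v\ \big|\ B\big].$$

*(C1).* Each of $M_d(a_e,b_e)$ and $-M_d(b_e,a_e)$ equals $\mathbb E[T_{b_e}-T_{a_e}\mid B]$ for some $B\in\mathcal B_d$. This number lies in $I_e$. By Jensen's inequality its cost is at most $\mathbb E[F_e\mid B]$. The event $B$ is contained in a member of $\mathcal B_t$, within which it has conditional probability at least $4^{-(d-t)}$. Since $0\le F_e\le\mathrm{worst}_e(S)$, we get $\mathbb E[F_e\mid B]\le\hat y_e$. The duration bounds hold pointwise, and hence in conditional expectation.

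*(C2).* For $k\in K_r$ we have $\underline T^r_k=\overline T^r_k$. So $M_r(k,k)=0$, and
$$\underline T^r_w-\overline T^r_v=(\underline T^r_k-\overline T^r_v)+(\underline T^r_w-\overline T^r_k).$$
Taking conditional expectations and then maxima gives the triangle inequality.

*(C3).* Let $B\in\mathcal B_{r-1}$ attain $M_{r-1}(v,w)$, and put $Y=\underline T^{r-1}_w-\overline T^{r-1}_v$. Both $B$ and $Y$ are determined by waves $1,\dots,r-1$. So $\mathbb E[Y\mid B']=M_{r-1}(v,w)$ for every $B'\in\mathcal B_r$ obtained from $B$.

Pointwise, $\underline T^{r-1}\le\underline T^r$ and $\overline T^{r-1}\ge\overline T^r$. Taking $B'=B$ gives the first inequality.

If $v=A_i$, prescribe $s_i=-$. Then $\overline T^{r-1}_{A_i}=\overline T^r_{C_i}-l_i$ on $B'$, because $A_i\in K_{r-1}$ and $C_i\in K_r$. This gives the second inequality.

If $w=A_j$, prescribe $s_j=+$. Then $\underline T^{r-1}_{A_j}=\underline T^r_{C_j}-u_j$ on $B'$, which gives the third. When $i\ne j$, both prescriptions can be made together, which gives the fourth. □

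Lemma 2 with $t=0$ and the certain event shows that both vectors in the theorem satisfy (L1).

For (L2), fix $i\in L_t$ and $x\in X$. Let
$$B=\{T_x<T_{A_i}+l_i\},\qquad \pi=\Pr[B].$$
Put $J=\{i\}\cup L_{t+1}\cup\dots\cup L_d$, and fix the signs outside $J$. This fixes $T_{A_i}$, since $A_i\in K_{t-1}$. When all links of $J$ are short, $C_i$ is the first of them to end, by (W2). So Lemma 1 applies with $\theta=T_{A_i}+l_i$. As the signs in $J$ vary, either $T_x$ is constant and less than $\theta$, or it is always at least $\theta$.

It follows that $B$ is determined by the signs outside $J$. On $B$, we have $\underline T^t_x=T_x=\overline T^t_x$, and $T_x-T_{A_i}$ does not depend on $s_i$. Outside $B$, we have $\underline T^t_x\ge T_{A_i}+l_i$.

*The early alternative.* If $\pi=0$, take $y'=0$. Otherwise apply Lemma 2 to the two events $B\cap\{s_i=-\}$ and $B\cap\{s_i=+\}$. With $\mu=\mathbb E[T_x-T_{A_i}\mid B]$, the first gives $M_t(C_i,x)\ge\mu-l_i$ and the second gives $M_t(x,C_i)\ge u_i-\mu$. So the certificate is early. Multiplying it by $\pi$ gives a vector $y'$ with
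$$y'_e\le\min\big\{\pi\,\mathrm{worst}_e(S),\ 2\cdot4^{d-t}\,\mathbb E[F_e\mathbf 1_B]\big\}.$$

*The late alternative.* If $\pi=1$, take $y''=0$. Otherwise apply Lemma 2 to the single event $B^c\cap\{s_i=-\}$. On this event $\underline T^t_x\ge T_{C_i}$, so the certificate is late. Multiplying it by $1-\pi$ gives a vector $y''$ with
$$y''_e\le\min\big\{(1-\pi)\,\mathrm{worst}_e(S),\ 2\cdot4^{d-t}\,\mathbb E[F_e\mathbf 1_{B^c}]\big\}.$$

Adding the two bounds and using $t\ge1$, we get
$$2(y'_e+y''_e)\le\min\{2\,\mathrm{worst}_e(S),\ 4^d\,\mathrm{avg}_e(S)\}.$$
This proves (L2) for both vectors. □

### Proof of Theorem 4

The algorithm solves one linear program of polynomial size and $d+1$ shortest-path problems. Each round of Section 5.4 keeps a common denominator and multiplies the largest absolute weight by at most $|X|+1$. All numbers therefore have polynomial length.

If a viable dynamic strategy exists, $\mathrm{LP}(P)$ is feasible by Theorem 3. If $\mathrm{LP}(P)$ is feasible, Theorems 2 and 1 give a viable dynamic strategy for the $y$-cut. It pays at most $y_e$ on each $e$, so $\mathrm{val}(P)\le\mathrm{cut}(P)\le\sum_e y_e$.

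For every viable dynamic $S$, Theorem 3 gives
$$\sum_e y_e\le4^d\sum_e\mathrm{avg}_e(S)\le4^d\sup_\omega\mathrm{cost}(S^\omega).$$
If $S$ is viable for some $\bar y$-cut, it also gives $\sum_e y_e\le2\sum_e\mathrm{worst}_e(S)\le2\sum_e\bar y_e$. Taking infima completes the proof. □

### Proof of Theorem 5

For $r\le d$, let $\Psi_r$ be the sum of $(\text{weight})\cdot(\text{gap})^+$ over the copies at depth $r$. Let $\Psi_{d+1}$ be the cost of the schedule. Note that $\Psi_1=1$.

*Lower bound.* Fix a viable dynamic strategy. By Lemma 1, the position of each executable depends only on the links that end before it in the list. Nature uses only $\eta=\pm1$, and treats the copies in list order.

When a copy is reached, all earlier signs are fixed, so the agent's strategy induces a strategy in the game $\Gamma$. If the copy has gap $g$, some choice of its signs makes its open arcs cost at least $\mathrm{val}(\Gamma)\,g^+$. Later signs do not change these positions, and closed arcs contribute nonnegative amounts. Hence $\Psi_{r+1}\ge\mathrm{val}(\Gamma)\Psi_r$ for every $r$.

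*Upper bound.* Suppose first that all $\eta$ are $\pm1$. In a copy with $g>0$, the agent plays an optimal strategy within $[p_0,p_h]$. In a copy with $g\le0$, it places everything at $p_0$.

By induction every gap is at most 1, so closed arcs have negative gaps and contribute nothing. Hence $\Psi_{r+1}\le\mathrm{val}(\Gamma)\Psi_r$. From a parent to a child, $p_0$ increases by an amount between 0 and 3, so all executables have positions in $[0,3d]$.

For general $\eta$, draw independent signs with means $\eta_i$, and take the expectation of the schedules just described. This schedule has the required durations. Each executable depends only on the $\eta_i$ observed before it, so the strategy is dynamic. By convexity it is viable and costs at most $\mathrm{val}(\Gamma)^d$. □

### Proof of Theorem 6

Take integers $h>R\ge2$. The template has no bets and one switch at each inner post. An integer $j$ denotes the switch at $p_j$ if $0<j<h$, the terminal $p_0$ if $j\le0$, and the terminal $p_h$ if $j\ge h$. For $1\le r<R$ and $-r<j<h$, there is an arc of *span* $r$ from $j+r$ to $j$, of weight $(R-r)/r$. Let $P=P(\Gamma,d)$.

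*Every DC cut is expensive.* The arcs of span $r$ form $r$ paths from $p_h$ to $p_0$, one for each residue modulo $r$. For any positions, the weighted sum of $\mathrm{pos}(\text{tail})-\mathrm{pos}(\text{head})$ over all arcs is therefore $Fg$, where
$$F=\sum_{r=1}^{R-1}(R-r)=R(R-1)/2 .$$

Fix a viable dynamic strategy. Each arc $e$ at depth $d$ determines a chain $e_1,\dots,e_d=e$ of arcs in nested copies. Let $\omega(e)$ give sign $+$ to the switches that are tails of these arcs, and sign $-$ to all others. This opens every arc of the chain.

Under $\omega(e)$, the posts of the copy containing $e_k$ depend only on $e_1,\dots,e_{k-1}$. So we can sum over $e_d$, then over $e_{d-1}$, and so on, gaining a factor $F$ each time. The weighted gaps of the arcs $e$, each measured in its own situation $\omega(e)$, thus add up to $F^d$. Hence $\sum_e\mathrm{worst}_e\ge F^d$, and $\mathrm{cut}(P)\ge F^d$.

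*Some strategy is cheap.* In the template game with $g=1$, place $p_j$ at $j/h$. An open arc of span $r$ then costs at most $(R-r)/h$. Extend Nature's signs by $+$ for $j\ge h$ and by $-$ for $j\le0$. Let $n_r$ be the number of pairs $(j,j+r)$ with different signs. Each of the $r$ paths begins with $+$ and ends with $-$, so exactly $(n_r+r)/2$ arcs of span $r$ are open.

A pair at distance $r$ lies in $R-r$ windows of $R$ consecutive integers. At most $h+R$ windows contain both signs, and each has at most $R^2/4$ pairs with different signs. So $\sum_r(R-r)n_r\le(h+R)R^2/4$, and
$$\mathrm{val}(\Gamma)\le\frac1{2h}\sum_r(R-r)(n_r+r)\le\frac{R^2}{8}+O(R^3/h).$$

Taking $R$ large and then $h$ large gives $F\ge(4-\varepsilon')\,\mathrm{val}(\Gamma)$, for any prescribed $\varepsilon'>0$. Theorem 5 now gives the stated inequality. Finally, $\mathrm{val}(P)\ge4^{-d}\mathrm{cut}(P)>0$ by Theorem 4. □

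### Proof of Theorem 7

An instance of MAX-SSAT is a 3-CNF formula $\varphi$ with $m$ clauses and an ordered list of variables. The variables are set in order, alternately by a maximizing player and by a fair coin. Let $\mathrm{OPT}$ be the largest expected number of satisfied clauses, so that $m/2\le\mathrm{OPT}\le m$.

We use the following result of Condon et al. (1997, Theorem 3.3). *There is a constant $c_0>1$ such that approximating $\mathrm{OPT}$ within a factor $c_0$ is PSPACE-hard.*

We build a template with $h=4$ such that
$$4\,\mathrm{val}(\Gamma)=\mathrm{OPT}+\kappa',\tag{3}$$
where $\kappa'$ is computable in polynomial time and $|\kappa'|=O(m)$. We analyse the game with $p_0=0$ and $p_4=4$, whose value is $4\,\mathrm{val}(\Gamma)$. *Even spacing* means $p_j=j$ for all $j$. Signs are identified with $\pm1$.

*Variables.* Each variable $v$ has a switch at $p_3$, whose sign $\sigma_v$ is its truth value. A random variable $v$ also has a bet $b_v$ and a twin switch $v'$ at $p_1$. These nodes follow the order of the variables, with $b_v,v,v'$ consecutive. All switches introduced below come afterwards.

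Let $n_v$ be the number of clauses containing $v$. Sums over $v$ below range over the random variables. Put
$$H(\sigma)=\#\{\text{clauses satisfied by }\sigma\}+\sum_v n_v\,\sigma_v\sigma_{v'}.$$

*Representing $H$ by arcs.* Let $\xi_1,\xi_2,\xi_3\in\{0,1\}$ indicate that the literals of a clause are false, repeating a literal if there are fewer than three. The clause contributes
$$1-\xi_1\xi_2\xi_3=1-\xi_1\xi_2+\max_{\zeta\in\{0,1\}}\zeta\,(\xi_1+\xi_2-\xi_3-1).$$
Represent $\zeta$ by an auxiliary switch at $p_3$. Then $H$ is the maximum, over the auxiliary signs, of a quadratic polynomial in the signs. The absolute values of its coefficients sum to $O(m)$.

Replace each product of two distinct signs, according to the sign of its coefficient, using
$$\sigma\sigma'=\max_\tau(-\sigma\tau-\tau\sigma')-1,\qquad
-\sigma\sigma'=\max_{\tau,\tau'}(-\sigma\tau-\tau\tau'-\tau'\sigma')-2 .$$
Here $\tau$ is a new switch at $p_2$ and $\tau'$ is a new switch at $p_1$. The second identity is needed only when both original switches are at $p_3$.

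Every quadratic term is now a positive multiple of some $-\sigma_a\sigma_b$, with switch $a$ at a higher post than switch $b$. Rewrite these terms, and then the linear terms, by
$$-\sigma_a\sigma_b=4\cdot\mathbf 1[\sigma_a=+,\ \sigma_b=-]-\sigma_a+\sigma_b-1,\qquad
\pm\sigma_a=2\cdot\mathbf 1[\sigma_a=\pm]-1 .$$
The three kinds of indicator say that an arc $a\to b$, $a\to p_0$ or $p_4\to a$ is open. Add each such arc, with weight equal to the coefficient of its indicator divided by the difference of the post indices.

At even spacing, the maximum cost of these arcs over the auxiliary signs is $H(\sigma)+\kappa$. The constant $\kappa$ is known, and $|\kappa|=O(m)$.

*Bets.* For each random variable add arcs $v\to b_v$ and $b_v\to v'$ of weight $n_v$, omitting them if $n_v=0$. Let $W=O(m)$ be the total weight of all arcs so far.

*Spacing.* Put $\Lambda=4W$. For $j=1,2,3$, add a switch $z_j$ at $p_j$ with arcs $p_{j+1}\to z_j$ and $z_j\to p_{j-1}$, each of weight $2\Lambda$. Add also arcs $p_4\to p_3$ and $p_1\to p_0$ of weight $\Lambda$. At even spacing these arcs cost $8\Lambda$, whatever the signs.

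We prove (3) with $\kappa'=\kappa+2\sum_v n_v+8\Lambda$.

*Upper bound.* The agent uses even spacing and places $b_v$ at $2-\beta_v$, where $|\beta_v|\le1$. The two bet arcs and the twin term of $H$ together contribute
$$n_v\big((1+\beta_v)\mathbf 1[\sigma_v=+]+(1-\beta_v)\mathbf 1[\sigma_{v'}=-]+\sigma_v\sigma_{v'}\big)\le n_v(2+\beta_v\sigma_v).$$
This is an equality when the twins agree. When they disagree, the left side is at most $n_v$.

Let $O_+$ and $O_-$ be the MAX-SSAT values of the current partial assignment extended by $\sigma_v=+$ and by $\sigma_v=-$. They differ by at most $n_v$, since that bound holds for complete assignments and is preserved by maxima and averages. The agent chooses $\beta_v$ with $n_v\beta_v=(O_--O_+)/2$. For either sign,
$$O_{\sigma_v}+n_v\beta_v\sigma_v=(O_++O_-)/2 .$$

Consider the MAX-SSAT value of the current assignment plus the accumulated terms $n_v\beta_v\sigma_v$. It starts at $\mathrm{OPT}$, is unchanged at random variables, and cannot increase at the others. The total cost is therefore at most $\mathrm{OPT}+\kappa'$.

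*Lower bound.* Fix any strategy of the agent. Put $\Delta_j=p_j-p_{j-1}$ and $\rho=\sum_{j=1}^3|\Delta_{j+1}-\Delta_j|$. The four increments have mean 1, so each is at least $1-\rho$. Nature can choose the signs of the $z_j$ so that the spacing arcs cost at least
$$2\Lambda\sum_{j=1}^3\max\{\Delta_j,\Delta_{j+1}\}+\Lambda(\Delta_1+\Delta_4)=8\Lambda+\Lambda\rho .$$

For the other switches, Nature ignores the agent. It sets the random variables by fair coins and copies them to their twins. It sets the remaining variables by an optimal MAX-SSAT policy. It gives the auxiliary switches the signs that are best at even spacing.

Bound the cost of each open arc from below by dropping the positive part. The bet $b_v$ is chosen before the coin $\sigma_v$, so its two arcs contribute in expectation
$$n_v\,\mathbb E\big[\tfrac12(p_3-b_v)+\tfrac12(b_v-p_1)\big]=\tfrac12 n_v(p_3-p_1).$$
The expected cost of all arcs other than the spacing arcs is thus at least $\sum_{j=1}^4\lambda_j\Delta_j$, where the coefficients $\lambda_j\in[0,W]$ do not depend on the agent. Evaluating this linear form at even spacing gives $\sum_j\lambda_j=\mathrm{OPT}+\kappa+2\sum_v n_v$. So the expected total is at least
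$$\sum_j\lambda_j-4W\rho+8\Lambda+\Lambda\rho=\mathrm{OPT}+\kappa'.$$
Some choice of signs costs at least this much, which proves (3).

*The gap.* By (3), $4\,\mathrm{val}(\Gamma)\le\gamma m$ for an absolute constant $\gamma$. For fixed $d$, the network $P(\Gamma,d)$ has polynomial size, and its value is $\mathrm{val}(\Gamma)^d$ by Theorem 5.

An approximation within $c^d$ therefore determines $\mathrm{val}(\Gamma)$ within a factor $c$. It then determines $\mathrm{OPT}$ up to an additive error of $(c-1)\gamma m\le2\gamma(c-1)\,\mathrm{OPT}$. For a sufficiently small $c>1$, independent of $d$, this gives a ratio below $c_0$.

*The restrictions.* To make the costs linear, consider a cost $a\,(r_1-r_2)^+$, where $r_1$ and $r_2$ are readings. Add an executable $x$ whose offset places it after all original points. Require its position to be at least $r_1$ and at least $r_2$, with upper bounds too large to bind. Replace the cost by $a\,(\mathrm{pos}(x)-r_2)$. The new cost is never below the old one, and the agent attains equality with $\mathrm{pos}(x)=\max\{r_1,r_2\}$. So the value and the waves are unchanged.

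For $d=1$, the optimal strategy above always spaces the posts evenly. Fixing them there by hard constraints leaves the value unchanged, and all links then start at fixed times. □

### Proof of Corollary 1

The first statement follows from Theorem 7, because $c^d$ is unbounded.

For the second, take an instance $P$ from Theorem 7, with origin $Z$. Let $Q$ be an upper bound on the cost of its solutions. Add executables $Z'$ and $x$ with $Z-Z'=6$ and $x-Z'\in[0,2]$. Add a link from $Z'$ to a new point $C$, with bounds $[3,5]$, and the cost $Q\,|C-x-3|$. This cost is a sum of two positive parts, so it can be made linear as above.

In hindsight the new part costs nothing, so $\mathrm{opt}(\omega)\le Q$ in every situation. A dynamic strategy fixes $x$ before observing $C$. It therefore pays at least $Q$ on the new part in some situation, and it pays at most $Q$ by choosing $x-Z'=1$. All of this happens before $Z$, so the new problem has value $Q+\mathrm{val}(P)$, and this value is attained.

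For $\beta\ge0$, the new problem is therefore $(Q+\beta)$-DC iff $\mathrm{val}(P)\le\beta$. Binary search on $\beta$ then approximates $\mathrm{val}(P)$ as closely as Theorem 7 requires. □
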